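# Paired Test of Matrix Graphs under Nonseparable Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Comparing brain connectivity in the same subjects before and after a stimulus requires accounting for the dependence between the two scans. The paired test of Ye, Xia and Li (2021) asymptotically controls the false discovery rate when the covariances within and between the scans are all Kronecker products. We obtain the same conclusion for an arbitrary between-scan covariance and any number $n\ge2$ of subjects, provided the joint covariance is well conditioned. With $p$ regions and $n^2\gtrsim\log p$, no Kronecker structure is needed at all. No temporal covariance matrix is estimated, and the two graphs may share many strong edges. We also determine the cost of not knowing the dependence. When $p^\beta$ links change, with $0\le\beta<2$ and $\beta\ne1$, the detection boundary of the test with known variances is attainable if and only if $\beta>1$ or $n^2/\log p\to\infty$.

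**Keywords:** Detection boundary; False discovery rate; Gaussian graphical model; Nonseparable covariance; Paired samples; Variance correction.

## 1 Introduction

A functional brain scan is usually reduced to a matrix with $p$ rows for regions and $q$ columns for time points. The partial correlations among regions define a connectivity network. Many studies scan each of $n$ subjects twice and ask which links have changed. There are of order $p^2$ links to examine, while $n$ is often small.

For independent vector observations, Liu (2013) controlled the false discovery rate (FDR) in edge selection, and Liu (2017) did so for differences of partial correlations. Matrix normal data were treated by Xia and Li (2017) and Chen and Liu (2019) for one sample, and by Xia and Li (2019) for two independent samples. Liu et al. (2024) gave simultaneous tests for several independent matrix normal groups with bandable temporal structure. Chang et al. (2018) and Zhai, Zhong and Wu (2026) avoid the Kronecker structure by using mixing or stationarity in time. The last three papers concern maximum-type statistics rather than FDR control for paired scans.

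The closest work is Ye, Xia and Li (2021), henceforth YXL. They correct the variance of the two-sample statistic for pairing and prove asymptotically exact FDR control. Their theorem requires the between-scan covariance to be a Kronecker product whose normalized trace stays away from zero. It also requires known or very accurately estimated temporal covariances, and allows only $p^{o(1)}$ strong edges to be unchanged. These conditions are restrictive. Temporal dependence varies across regions (Afyouni, Smith and Nichols, 2019), and Example 1 below shows that their FDR can tend to one when the between-scan covariance is not separable. YXL also leave the theory of power open.

We remove these conditions through two variance corrections. The first uses products of time courses from different subjects to obtain $(n-1)(n+2)/2$ degrees of freedom for each link. It has a closed form and needs no Kronecker structure when $n^2\gtrsim\log p$. The second pools over regions and works with two subjects, provided each scan separately is matrix normal. We then prove power bounds for both corrections, and a lower bound that identifies when the variances can be treated as known.

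Several ingredients are borrowed. The partial correlation estimator is that of Liu (2013) and YXL. The truncated threshold and the second-moment counting argument follow Liu (2013) and Cai and Liu (2016). Inner products between observations are used to estimate variances in high-dimensional mean tests by Bai and Saranadasa (1996), and Li (2022) derives a $t$ limit from them at fixed $n$. Our second correction combines a Hilbert space regularity argument in the spirit of Lovász and Szegedy (2007) with the stability of exponential weights (McSherry and Talwar, 2007). Roquain and Verzelen (2022) ask a related oracle question for a single unknown null distribution.

Section 2 constructs the test and Section 3 states its properties. The appendix contains the conditions and all proofs.

## 2 Paired test

### 2.1 Problem formulation

Subject $k=1,\dots,n$ provides two $p\times q$ matrices $X_k^{(1)},X_k^{(2)}$. We assume that the vectors
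$$x_k=\big(\operatorname{vec}(X_k^{(1)})^\top,\operatorname{vec}(X_k^{(2)})^\top\big)^\top$$
are independent $N(0,\Sigma)$. An unknown common mean can be removed by orthonormal contrasts, at the cost of one subject.

Define the spatial covariance $\Sigma_{S_t}=q^{-1}\mathbb E X_1^{(t)}X_1^{(t)\top}$, its inverse $\Omega_{S_t}=(\omega_{t,ij})$, and $\rho_{t,ij}=\omega_{t,ij}/(\omega_{t,ii}\omega_{t,jj})^{1/2}$. For matrix normal scans these are the partial correlations of YXL. For all pairs $e=(i,j)$ with $i<j$, we test
$$H_{0,e}:\rho_{1,e}=\rho_{2,e}\quad\text{versus}\quad H_{1,e}:\rho_{1,e}\ne\rho_{2,e}.$$

Let $\mathcal H_0$ be the set of true nulls, and put
$$\ell=\binom p2,\quad \ell_0=|\mathcal H_0|,\quad N=nq,\quad L=\log p,\quad d=\frac{(n-1)(n+2)}2.$$
For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_{\max}$ the largest absolute entry, and $\langle\cdot,\cdot\rangle$ the Frobenius inner product. The $i$th coordinate vector is $\iota_i$. Positive constants $c,C$ may change from line to line.

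### 2.2 Test statistic

We omit the scan index $t$ when no confusion can arise. The vector $\gamma_i=\Omega_S\iota_i/\omega_{ii}$ has $i$th entry one. Its other entries are minus the coefficients of the regression of region $i$ on the other regions. Let $\hat\gamma_i$ be an estimator with $i$th entry one, such as the Lasso. With $\hat\Sigma_S=N^{-1}\sum_kX_kX_k^\top$ and $\tilde r_{ij}=\hat\gamma_i^\top\hat\Sigma_S\hat\gamma_j$, the bias-corrected partial correlation is
$$\hat\rho_{ij}=\frac{\tilde r_{ii}(\hat\gamma_j)_i+\tilde r_{jj}(\hat\gamma_i)_j-\tilde r_{ij}}{(\tilde r_{ii}\tilde r_{jj})^{1/2}}.$$
Writing $z=\operatorname{arctanh}$, we use
$$T_e=\sqrt N\{z(\hat\rho_{1,e})-z(\hat\rho_{2,e})\},\qquad W_e=T_e/\hat\Theta_e^{1/2},$$
where $\hat\Theta_e$ is one of the two variance estimators below.

Temporal whitening is not required. Any fixed filter may be applied first, including exact whitening when the temporal covariance is known. All conditions and variances then refer to the filtered data.

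### 2.3 Variance correction

Put $u_i=\omega_{ii}^{1/2}\gamma_i$, so that $u_i^\top\Sigma_Su_j=\rho_{ij}$. For each scan define
$$A_e=\frac{u_iu_j^\top+u_ju_i^\top-\rho_e(u_iu_i^\top+u_ju_j^\top)}{2(1-\rho_e^2)}.$$
Let $D_e$ be the symmetric $n\times n$ matrix with entries
$$D_e(k,k')=q^{-1/2}\Big\{\operatorname{tr}\big(X_k^{(2)\top}A_e^{(2)}X_{k'}^{(2)}\big)-\operatorname{tr}\big(X_k^{(1)\top}A_e^{(1)}X_{k'}^{(1)}\big)\Big\}.\tag{1}$$
Since $\operatorname{tr}(A_e\Sigma_S)=0$, this matrix has mean zero whether or not $e$ is null. Set
$$U_e=n^{-1/2}\operatorname{tr}D_e,\qquad \Theta_e=\operatorname{var}(U_e),\qquad \mu_e=\sqrt N\{z(\rho_{1,e})-z(\rho_{2,e})\}/\Theta_e^{1/2}.$$
Lemma B.1 shows that $T_e$ equals $\Theta_e^{1/2}\mu_e+U_e$ up to a negligible error. Thus $\Theta_e$ is the variance to be estimated, and $\mu_e$ is the standardized signal.

For the second correction we assume that each scan is matrix normal:
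$$\operatorname{cov}\big(X^{(t)}_{k,il},X^{(t)}_{k,jl'}\big)=(\Sigma_{S_t})_{ij}(\Sigma_{T_t})_{ll'},\qquad \operatorname{tr}\Sigma_{T_t}=q.\tag{2}$$
This imposes no structure between the scans. With residual time courses $\varepsilon^{(t)}_{k,i}=X_k^{(t)\top}u_i^{(t)}$, define
$$\Gamma_{ij}=q^{-1/2}\,\mathbb E\,\varepsilon_{1,i}^{(1)}\varepsilon_{1,j}^{(2)\top},\qquad \Gamma_i=\Gamma_{ii},\qquad \tau=q^{-1}\big(\|\Sigma_{T_1}\|_F^2+\|\Sigma_{T_2}\|_F^2\big).$$

**Proposition 1.** *(i) Let $F_0=n^{-1/2}I_n,F_1,\dots,F_d$ be an orthonormal basis of the symmetric $n\times n$ matrices. The variables $\langle F_a,D_e\rangle$, $0\le a\le d$, are uncorrelated with common variance $\Theta_e$.*

*(ii) Suppose (2) and condition (C1) of Appendix A hold, and let $\bar\rho_e=\max_t|\rho_{t,e}|$. There is a constant $\kappa<1$ such that, uniformly in $e=(i,j)$,*
$$\Theta_e=\tau-2\langle\Gamma_i,\Gamma_j\rangle-2\langle\Gamma_{ij},\Gamma_{ji}\rangle+O(\bar\rho_e),\tag{3}$$
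$$\Theta_e\le(1+\kappa)\tau-\max\big\{0,\ \|\Gamma_i+\Gamma_j\|_F^2-C\bar\rho_e\big\}.\tag{4}$$

**Correction I: pooling over pairs of subjects.** By part (i), the traceless part of $D_e$ contains $d$ uncorrelated variables with the same variance as $U_e$. Define the seminorm
$$S(D)=d^{-1/2}\|D-n^{-1}\operatorname{tr}(D)I_n\|_F.$$
Let $\hat D_e$ be (1) with $\hat u_i=\hat\gamma_i/\tilde r_{ii}^{1/2}$ and $\hat\rho_e$ in place of $u_i$ and $\rho_e$. We set
$$\hat\Theta_e^{\rm I}=S(\hat D_e)^2.$$
For the 23 subjects in the data analysis of YXL, this gives 275 degrees of freedom, whereas a subject-level $t$ test has 22.

**Correction II: pooling over regions.** Compute $\check u_i^{(t)}$ in the same way as $\hat u_i^{(t)}$, but without subject 2. For $1\le i,a\le p$, let
$$\hat Y^{(t)}_{ia}=q^{-1/2}\check u_i^{(t)\top}X_1^{(t)}X_2^{(t)\top}\check u_a^{(t)},\qquad \hat G_{ia}=\hat Y^{(1)}_{ia}\hat Y^{(2)}_{ia},\qquad \hat\tau=p^{-2}\sum_{t}\|\hat Y^{(t)}\|_F^2.$$
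The entry $\hat G_{ia}$ estimates $\langle\Gamma_i,\Gamma_a\rangle$ with noise of order one. To reduce the noise, we approximate $\Gamma_i$ by a combination of many $\Gamma_a$ with small coefficients. Let
$$M=\lceil L^2\rceil,\qquad m=\lceil L^{54}\rceil,\qquad \mathcal B=\{b\in\{0,\pm1/m\}^p:\|b\|_1\le M\}.$$
A direct search over $\mathcal B$ would overfit row $i$ of $\hat G$, so each $b\in\mathcal B$ is first smoothed. Define probability weights on $\mathcal B$, and their mean, by
$$\pi_b(b')\propto\exp\{-L^{63}(b-b')^\top\hat G(b-b')\},\qquad \sigma(b)=\sum_{b'\in\mathcal B}\pi_b(b')\,b'.$$
Let $\hat b_i$ maximize $2\{\hat G\sigma(b)\}_i-b^\top\hat Gb$ over $\mathcal B$, and set
$$\hat\Theta_e^{\rm II}=\hat\tau-2\{\hat G\sigma(\hat b_i)\}_j\;\mathbf 1\Big\{\max_t|\hat\rho_{t,e}|\le1/L\Big\}.$$

Correction I is the one intended for use. Correction II takes quasi-polynomial time, and its unoptimized exponents make it impractical. Its role is to establish what is statistically possible with very few subjects.

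### 2.4 Multiple testing

Let $\Psi(h)$ be the two-sided tail probability of the $t_d$ distribution for Correction I, and of the standard normal distribution for Correction II. Put $P_e=\Psi(|W_e|)$, with $P_e=1$ if $W_e$ is undefined. For fixed $\alpha\in(0,1)$, compute the index of Benjamini and Hochberg (1995),
$$\hat k=\max\{k\ge0:\#\{e:P_e\le\alpha k/\ell\}\ge k\}.$$
With $k_p=\lceil(\log\log p)^{1/4}\rceil$, reject $H_{0,e}$ when $P_e\le\hat y$, where
$$\hat y=\begin{cases}\alpha\hat k/\ell,&\hat k\ge k_p,\\ \alpha/(k_p\ell),&\hat k<k_p.\end{cases}$$
For the rejection set $\mathcal R$, let $\mathrm{FDP}=|\mathcal R\cap\mathcal H_0|/(|\mathcal R|\vee1)$ and $\mathrm{FDR}=\mathbb E\,\mathrm{FDP}$. Power is the expected fraction of non-null pairs that are rejected.

## 3 Theory

Conditions (C1)–(C4) are given in Appendix A. Limits are taken as $p\to\infty$ along arbitrary sequences of models. We consider two cases.

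- **Case I.** Correction I is used, and $n^2\ge c_3L$ for some constant $c_3>0$.
- **Case II.** Correction II is used, $2\le n\le L$, and (2) holds.

For matrix normal scans, the two cases together cover every $n\ge2$. We begin with the accuracy of the corrections.

**Proposition 2.** *Suppose (C1)–(C3) hold. In Case I,*
$$\max_e\big|(\hat\Theta_e^{\rm I})^{1/2}-S(D_e)\big|=o_p(1/L),$$
*and all $S(D_e)$ lie in $[c,C]$ with probability tending to one. If $n^2/L\to\infty$, then $\max_e|\hat\Theta^{\rm I}_e/\Theta_e-1|=o_p(1)$.*

**Proposition 3.** *Suppose (C1)–(C3) hold. In Case II there are a nonrandom set $\mathcal E$ of at most $CpL^{56}$ pairs and a constant $\lambda\in(1,2)$ such that*
$$\max_{e\notin\mathcal E}|\hat\Theta_e^{\rm II}-\Theta_e|=O_p(L^{-3/2}),\qquad \mathbb P\big(\Theta_e\le\lambda\hat\Theta_e^{\rm II}\le C\text{ for all }e\big)\to1.$$

The bound $\lambda<2$ makes the exceptional pairs harmless. At a threshold $h\le2\sqrt L$ they produce at most about $p\,e^{-h^2/(2\lambda)}$ false rejections. This is negligible compared with the nominal count $p^2e^{-h^2/2}$.

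**Theorem 1.** *Suppose (C1)–(C3) hold, in Case I or Case II. Then*
$$\mathrm{FDP}\le\alpha\ell_0/\ell+o_p(1),\qquad \mathrm{FDR}\le\alpha\ell_0/\ell+o(1).$$
*If also (C4) holds and $\ell_0\ge cp^2$, then*
$$\frac{\mathrm{FDR}}{\alpha\ell_0/\ell}\to1,\qquad \frac{\mathrm{FDP}}{\alpha\ell_0/\ell}\xrightarrow{p}1.$$

The second display is the conclusion of the main theorem of YXL. Here it holds without separability between scans, and without their conditions (A1)(iii), (A2), (A7) and $q=o(np/L^2)$. The first display needs no signal condition. The following example shows that a different variance correction is necessary.

**Example 1.** Let $q=3$ and $n=p$. Let the regions be independent, and let each scan have identity covariance. Give the two time courses of region $i$ cross-covariance $\frac12\operatorname{diag}(1,1,-1)$ for odd $i$ and $\frac12\operatorname{diag}(1,-1,1)$ for even $i$. All hypotheses are null.

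Supply the test of YXL with the true regression coefficients and within-scan temporal covariances. By inequality (5) below, their estimates satisfy $\hat\varrho^{(1,2)}_{i,j}\to\mathbf 1\{i=j\}/6$ uniformly and $\hat P_{T_{1,2}}\to\frac12\operatorname{diag}(1,0,0)$, in probability. Their variance estimate, multiplied by $N$, therefore tends uniformly to $11/6$. By (3), the true value is $13/6$ for pairs of opposite parity.

By Lemma B.5, their largest statistic is then at least $\{2\sqrt{13/11}-o_p(1)\}\sqrt L$ in absolute value. Their threshold never exceeds $2\sqrt L$, so their FDR tends to one.

We now turn to power. With known variances, the benchmark for detecting $s$ signals among $\ell$ hypotheses is $|\mu_e|=\{2\log(\ell/s)\}^{1/2}$; see Arias-Castro and Chen (2017) for independent statistics. We call this the oracle boundary.

**Theorem 2.** *Suppose (C1)–(C3) hold, and fix $a>1$. Let $\mathcal S$ be a nonrandom set of $s$ pairs, $1\le s\le p^{2-c}$, on which $|\mu_e|\ge a\{2\log(\ell/s)\}^{1/2}$. Then $|\mathcal R\cap\mathcal S|/s\to1$ in probability in each of the following situations:*

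*(i) Case I with $n^2/L\to\infty$;*

*(ii) Case II with $|\mathcal S\cap\mathcal E|=o(s)$, which is automatic if $s/(pL^{56})\to\infty$.*

For the converse, fix $c_0\ge2$ and a sequence $1\le s_0=o(\sqrt N/L^{3/2})$. Let $\mathcal M$ be the class of models satisfying (C1) and (2) whose two graphs have maximum degree at most $s_0$. Let $\mathcal M(s,a)$ be the subclass with exactly $s$ non-null pairs, each satisfying $|\mu_e|\ge a\{2\log(\ell/s)\}^{1/2}$.

**Theorem 3.** *Suppose (C2) holds and $1\le s\le p/4$. For every fixed $a\in(0,1)$ and every sequence of testing procedures,*
$$\inf_{\mathcal M(s,a)}(\mathrm{Power}-\mathrm{FDR})\le o(1).$$
*If $n^2\le c_4L$ for a constant $c_4$, the same holds for some $a>1$ depending only on $c_4$.*

Call the oracle boundary *attainable* if some sequence of procedures has $\limsup\sup_{\mathcal M}\mathrm{FDR}\le\alpha$ and, for every $a>1$, power tending to one uniformly over $\mathcal M(s,a)$.

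**Corollary 1.** *Suppose (C2) holds and $s=\lfloor p^\beta\rfloor$, where $\beta\in[0,2)$ and $\beta\neq1$. The oracle boundary is attainable if and only if $\beta>1$ or $n^2/\log p\to\infty$.*

For $\beta<1$, Theorem 3 also shows that the constant in the boundary cannot be lowered. We do not prove this for $\beta>1$.

# Appendix

## A Regularity conditions

**(C1)** The eigenvalues of $\Sigma$ lie in $[c_0^{-1},c_0]$ for a constant $c_0$.

**(C2)** $n\ge2$ and $p\le c_1N^{c_2}$ for constants $c_1,c_2$.

**(C3)** For both scans,
$$\max_i\|\hat\gamma_i-\gamma_i\|_1=o_p(1/L),\qquad \max_i\|\hat\gamma_i-\gamma_i\|_2=o_p\{(NL)^{-1/4}\}.$$
In Case II, the same holds for the estimators computed without subject 2.

**(C4)** For some sequence $a_p\to\infty$, at least $k_p$ pairs satisfy $|\rho_{1,e}-\rho_{2,e}|\ge a_p(L/N)^{1/2}$.

Condition (C1) amounts to eigenvalue bounds for each scan, together with canonical correlations between the scans that stay below one. YXL do not list the latter requirement. Some such requirement is implicit in their argument, since their variance vanishes when the scans coincide. The growth bound in (C2) is theirs. Under (C1), $N$ times their variance is bounded below, so their signal condition (A4) implies (C4).

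The rates in (C3) are no stronger than those in their (A5) and (A6). They hold for the Lasso whenever the maximum degree satisfies $s_0=o(\sqrt N/L^{3/2})$. To see this, let $\hat\gamma_i$ minimize $\gamma^\top\hat\Sigma_S\gamma/2+\lambda_N\|\gamma\|_1$ among vectors with $i$th entry one, where $\lambda_N$ is a large multiple of $(L/N)^{1/2}$. On the event (6) below, comparing the objective at $\hat\gamma_i$ and $\gamma_i$ gives, for $\delta=\hat\gamma_i-\gamma_i$,
$$\|\delta\|_1\le4\sqrt{s_0}\|\delta\|_2,\qquad c\|\delta\|_2^2-C(L/N)^{1/2}\|\delta\|_1^2\le\delta^\top\hat\Sigma_S\delta\le3\lambda_N\sqrt{s_0}\|\delta\|_2.$$
Hence $\|\delta\|_2\le C\sqrt{s_0}\lambda_N$ and $\|\delta\|_1\le Cs_0\lambda_N$.

## B Technical lemmas

We assume (C1) and (C2) throughout. "With high probability" means with probability $1-O(p^{-10})$. We use the following standard facts; see Vershynin (2018) and Janson (1997).

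- *Hanson–Wright inequality.* If $x$ is centered Gaussian with covariance of bounded norm, then
$$\mathbb P\big\{|x^\top Bx-\mathbb Ex^\top Bx|>C(\|B\|_F\sqrt v+\|B\|v)\big\}\le2e^{-v}.\tag{5}$$
- *Moment hypercontractivity.* A polynomial $f$ of degree at most four in Gaussian variables satisfies $\|f\|_{L^k}\le k^2\|f\|_{L^2}$ for $k\ge2$. In particular, $|f|\le CL^2\|f\|_{L^2}$ with high probability.
- *Two-set hypercontractivity.* Jointly Gaussian standard vectors $Z,Z'$ with cross-covariance $rI$ satisfy $\mathbb P(Z\in A,Z'\in A)\le\mathbb P(Z\in A)^{2/(1+|r|)}$.

By (C1), the matrices $\Sigma_S$, $(u_1,\dots,u_p)$ and $(\rho_{ij})$ have singular values in $[c,C]$. Consequently $|\rho_e|\le1-c$ and $\sum_j\rho_{ij}^2\le C$.

Call a symmetric $2pq\times2pq$ matrix $K$ *admissible* if $\|K\|_F\le C$ and $\|K\|\le Cq^{-1/2}$. Write
$$D_K=(x_k^\top Kx_{k'})_{k,k'},\qquad \Theta_{K,K'}=2\operatorname{tr}(K\Sigma K'\Sigma).$$
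Then $D_e=D_{K_e}$ for the admissible matrix $K_e=q^{-1/2}\operatorname{diag}(-I_q\otimes A_e^{(1)},I_q\otimes A_e^{(2)})$.

**Lemma B.1.** *Under (C3), uniformly in $i$ and $e$, the errors $\tilde r_{ii}-1/\omega_{ii}$ and $\hat\rho_e-\rho_e$ are $O_p\{(L/N)^{1/2}\}$. Moreover, uniformly in $e$,*
$$U_e=O_p(\sqrt L),\qquad T_e=\Theta_e^{1/2}\mu_e+U_e+o_p(L^{-1/2}).$$

*Proof.* Let $\Delta=\hat\Sigma_S-\Sigma_S$. By (5), with high probability,
$$|v^\top\Delta w|\le C(L/N)^{1/2}\quad\text{for all }v,w\in\{\iota_i,\gamma_i:i\le p\}.\tag{6}$$
Put $\delta_i=\hat\gamma_i-\gamma_i$, $r_{ij}=\gamma_i^\top\Sigma_S\gamma_j$ and $h_{ij}=u_i^\top\Delta u_j$. Write $\doteq$ for equality up to a uniform $o_p\{(NL)^{-1/2}\}$ term.

By (6) and (C3), each of $\delta_i^\top\Delta\gamma_j$, $\delta_i^\top\Delta\delta_j$ and $\delta_i^\top\Sigma_S\delta_j$ is $\doteq0$. Since $\Sigma_S\gamma_i=r_{ii}\iota_i$,
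$$\tilde r_{ij}\doteq r_{ij}+\gamma_i^\top\Delta\gamma_j+r_{ii}(\delta_j)_i+r_{jj}(\delta_i)_j,\qquad \tilde r_{ii}\doteq r_{ii}(1+h_{ii}).$$
Also $r_{ii}(\gamma_j)_i=r_{ij}$. The numerator of $\hat\rho_{ij}$ is therefore $\doteq r_{ij}(1+h_{ii}+h_{jj})-\gamma_i^\top\Delta\gamma_j$, and
$$\hat\rho_e-\rho_e\doteq\rho_e(h_{ii}+h_{jj})/2-h_{ij}.$$
A Taylor expansion gives $z(\hat\rho_e)-z(\rho_e)\doteq-\operatorname{tr}(A_e\Delta)=-\operatorname{tr}(A_e\hat\Sigma_S)$. Subtracting the expansions for the two scans gives the formula for $T_e$. The remaining bounds follow from (6). ∎

**Lemma B.2.** *The covariance matrix of $(U_e)_e$ has eigenvalues in $[c,C]$. Hence $c\le\Theta_e\le C$, and $\varrho_{ef}=\operatorname{corr}(U_e,U_f)$ satisfies $\sum_f\varrho_{ef}^2\le C$ and $|\varrho_{ef}|\le1-c$ for $e\ne f$.*

*Proof.* For coefficients $a_e$, let $K=\sum_ea_eK_e$. The variance of $\sum_ea_eU_e$ is $\Theta_{K,K}$, which is within constant factors of
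$$\|K\|_F^2=\sum_t\Big\|\sum_ea_eA_e^{(t)}\Big\|_F^2.$$
For each scan, $\sum_ea_eA_e=\sum_{i,j}B_{ij}u_iu_j^\top$, where $B$ is symmetric, $B_{ij}=a_e/\{2(1-\rho_e^2)\}$ for $e=(i,j)$, and $B_{ii}=-\sum_{j\ne i}\rho_{ij}B_{ij}$. The Frobenius norm of this sum is within constant factors of $\|B\|_F$. By Cauchy–Schwarz, $B_{ii}^2\le C\sum_{j\neq i}B_{ij}^2$. Thus $\|B\|_F^2$ is within constant factors of $\sum_ea_e^2$. ∎

The next lemma uses the martingale embedding method of Eldan, Mikulincer and Zhai (2020).

**Lemma B.3.** *Let $g$ be a standard Gaussian vector, and let $B_1,\dots,B_r$ be symmetric with $\|B_a\|_F\le C$ and $\|B_a\|\le\varsigma$. The vector $Q=(g^\top B_ag-\operatorname{tr}B_a)_{a\le r}$ can be coupled with a centered Gaussian vector $Z$ of the same covariance so that, for each fixed $k\ge4$,*
$$\mathbb E\|Q-Z\|_2^k\le C_k(r^2\varsigma)^{k/2}.$$

*Proof.* Write $g=g_1$ for a standard Brownian motion $(g_v)$, and let $V=\operatorname{cov}(Q)$. By Itô's formula, $Q_a=2\int_0^1g_v^\top B_a\,dg_v$. The quadratic variation density of this martingale is $H_v=(4g_v^\top B_aB_bg_v)_{a,b}$. Its mean is $2vV$, and each entry has standard deviation at most $C\|B_aB_b\|_F\le C\varsigma$.

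On an extension of the probability space, $Q=\int_0^1H_v^{1/2}\,d\tilde g_v$ for an $r$-dimensional Brownian motion $\tilde g$. Set $Z=\int_0^1(2vV)^{1/2}\,d\tilde g_v$, which is $N(0,V)$. For positive semidefinite $r\times r$ matrices,
$$\|A^{1/2}-B^{1/2}\|_F^2\le r\|A-B\|.$$
The Burkholder–Davis–Gundy inequality and moment hypercontractivity now give
$$\mathbb E\|Q-Z\|_2^k\le C_kr^{k/2}\sup_{v\le1}\mathbb E\|H_v-2vV\|_F^{k/2}\le C_k(r^2\varsigma)^{k/2}.\qquad∎$$

**Lemma B.4.** *For any admissible $K,K'$, the data can be coupled with centered jointly Gaussian vectors $Z,Z'\in\mathbb R^{d+1}$ having covariances $\Theta_{K,K}I$ and $\Theta_{K',K'}I$ and cross-covariance $\Theta_{K,K'}I$, such that with high probability*
$$\big|n^{-1/2}(\operatorname{tr}D_K-\mathbb E\operatorname{tr}D_K)-Z_0\big|+\Big|S(D_K)^2-d^{-1}\sum_{a=1}^dZ_a^2\Big|\le CL^{-3},$$
*and likewise for $K'$ and $Z'$.*

*Proof.* Put $B=\Sigma^{1/2}K\Sigma^{1/2}$. With $F_a$ as in Proposition 1, $\langle F_a,D_K\rangle$ is a standard Gaussian quadratic form with matrix $F_a\otimes B$. It is centered for $a\ge1$, and
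$$\operatorname{cov}\big(\langle F_a,D_K\rangle,\langle F_b,D_{K'}\rangle\big)=\mathbf 1\{a=b\}\,\Theta_{K,K'}.\tag{7}$$
Also $S(D_K)^2=d^{-1}\sum_{a\ge1}\langle F_a,D_K\rangle^2$.

If $n\le L^5$, then $q\ge p^c$ for large $p$. Apply Lemma B.3 to all $2(d+1)=O(L^{10})$ forms, with $\varsigma=Cq^{-1/2}$. Markov's inequality with large $k$ bounds the coupling error by a negative power of $p$ with high probability. Since also $\max_a|Z_a|\le C\sqrt L$ with high probability, the claim follows.

If $n>L^5$, apply Lemma B.3 only to the two forms with $a=0$, for which $\varsigma=CN^{-1/2}$. Generate the other Gaussian coordinates independently of these. Their mean square is $\Theta_{K,K}+O(L^{-3})$ with high probability, so it remains to prove the same for $S(D_K)^2$.

Write $D_K=HBH^\top$, where $H$ is a standard Gaussian matrix with $n$ rows. Let $D^\circ$ be the traceless part of $D_K$ and $f=\|D^\circ\|_F^2$. Then $\mathbb Ef=d\,\Theta_{K,K}$ and $\nabla_Hf=4D^\circ HB$. Chevet's inequality and Gaussian concentration give
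$$(\mathbb E\|HB\|^4)^{1/4}\le C(\|B\|_F+\sqrt n\|B\|).$$
By the Gaussian Poincaré inequality and hypercontractivity,
$$\operatorname{var}(f)\le16(\mathbb Ef^2)^{1/2}(\mathbb E\|HB\|^4)^{1/2}\le Cd(1+n/q).$$
Hence, with high probability, $|f/d-\Theta_{K,K}|\le CL^2(n^{-1}+N^{-1/2})\le CL^{-3}$. ∎

Define ideal statistics by $W_e^\circ=U_e/S(D_e)$ for the $t_d$ calibration and $W_e^\circ=U_e/\Theta_e^{1/2}$ for the normal calibration. Put $P_e^\circ=\Psi(|W_e^\circ|)$.

**Lemma B.5.** *Use the normal calibration, or the $t_d$ calibration with $n^2\ge c_3L$. Uniformly in $e$ and $y\in[p^{-3},1]$,*
$$\mathbb P(P_e^\circ\le y)=y\{1+O(L^{-2})\}.\tag{8}$$
*For any nonrandom set $\mathcal G$ of pairs and any $y_p\le1$ with $\ell y_p\to\infty$,*
$$\sup_{y_p\le y\le1}\frac{\big|\#\{e\in\mathcal G:P_e^\circ\le y\}-|\mathcal G|y\big|}{\ell y}\xrightarrow{p}0.\tag{9}$$

*Proof.* Both reference densities $\phi$ satisfy $|(\log\phi)'(h)|\le2h$ for $h\geq0$. Thus $\phi\ge e^{-2}\phi(h)$ on $[h,h+1/(1+h)]$, which implies
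$$|(\log\Psi)'(h)|\le e^2(1+h).\tag{10}$$

Apply Lemma B.4 to $K_e,K_f$, and form the analogues of $W_e^\circ,W_f^\circ$ from the Gaussian vectors. Their $p$-values are exactly uniform. When $d\ge cL$, Chernoff's bound places $\chi_d^2/d$ between two positive constants with high probability. Under either calibration, the analogues are therefore $O(\sqrt L)$ and differ from $W_e^\circ,W_f^\circ$ by $O(L^{-5/2})$, with high probability. By (10), the $p$-values differ by factors $1+O(L^{-2})$.

This proves (8). Two-set hypercontractivity gives, in the same range of $y$,
$$\mathbb P(P_e^\circ\le y,P_f^\circ\le y)\le y^{2/(1+|\varrho_{ef}|)}\{1+O(L^{-2})\}.$$
If $|\varrho_{ef}|\le L^{-3}$, this bound is $y^2\{1+O(L^{-2})\}$. By Lemma B.2, each $e$ has at most $CL^6$ partners $f\neq e$ with larger correlation, and for those the bound is at most $Cy^{1+c}$. Let $V^\circ(y)$ be the count in (9). For $y\ge1/\ell$ it follows that
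$$\frac{\mathbb E\{V^\circ(y)-|\mathcal G|y\}^2}{(\ell y)^2}\le C\Big(\frac1{\ell y}+L^6\ell^{-c}+L^{-2}\Big).$$

Fix $\epsilon>0$ and sum this bound over the $O(L)$ points $\min\{1,y_p(1+\epsilon)^j\}$, $j\ge0$. The sum tends to zero, so Chebyshev's inequality gives (9) on the grid. By monotonicity, the supremum in (9) is at most $\epsilon+o_p(1)$. ∎

## C Proofs

### C.1 Proof of Proposition 1

Part (i) is (7).

For part (ii), let $R_t$ be the $2\times2$ correlation matrix with off-diagonal entry $\rho_{t,e}$. Set $(\xi_t,\eta_t)=(\varepsilon_{1,i}^{(t)},\varepsilon_{1,j}^{(t)})R_t^{-1/2}$. By (2), $\xi_t$ and $\eta_t$ are independent $N(0,\Sigma_{T_t})$ vectors. Since $R_t$ commutes with the coordinate swap, direct multiplication gives
$$D_e(1,1)=q^{-1/2}(\xi_2^\top\eta_2-\xi_1^\top\eta_1).$$

Let $J$ be $q^{-1/2}$ times the cross-covariance of the stacked vectors $(\xi_1,\eta_1)$ and $(\xi_2,\eta_2)$, with $q\times q$ blocks $J_{ab}$. Isserlis' formula gives
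$$\begin{aligned}\Theta_e&=\tau-2\langle J_{11},J_{22}\rangle-2\langle J_{12},J_{21}\rangle\\&=\tau+\|J\|_F^2-\|J_{11}+J_{22}\|_F^2-\|J_{12}+J_{21}\|_F^2.\end{aligned}\tag{11}$$
All $\|\Gamma_{ij}\|_F$ are bounded. The blocks of $J$ differ from $\Gamma_i,\Gamma_{ij},\Gamma_{ji},\Gamma_j$ by $O(\bar\rho_e)$ in Frobenius norm. This proves (3).

Take one linear functional of each scan, both with unit variance. By (C1), their sum and their difference have variance at least $2c_0^{-2}$. Their squared correlation is thus at most $\kappa=(1-c_0^{-2})^2$. Hence
$$J=q^{-1/2}(I_2\otimes\Sigma_{T_1})^{1/2}J_0(I_2\otimes\Sigma_{T_2})^{1/2},\qquad\|J_0\|^2\le\kappa.$$
Hölder's inequality for Schatten norms yields
$$\|J\|_F^2\le2\kappa\|\Sigma_{T_1}\|_F\|\Sigma_{T_2}\|_F/q\le\kappa\tau.$$
Substituting in (11) proves (4). ∎

### C.2 Proof of Proposition 2

Fix a scan and $v,w\in\{u_i,\iota_i:i\le p\}$. Let $K$ have the block $q^{-1/2}I_q\otimes(vw^\top+wv^\top)$ for that scan and zeros elsewhere. There are $O(p^2)$ such matrices, all admissible. Since $d\ge cL$, Lemma B.4 shows that all their values $S(D_K)$ are at most $C$ with probability tending to one.

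By Lemma B.1 and (C3), uniformly in $i$,
$$\hat u_i=[1+O_p\{(L/N)^{1/2}\}]u_i+\delta_i',\qquad\|\delta_i'\|_1=o_p(1/L).$$
Together with the bound on $\hat\rho_e-\rho_e$, this expresses $\hat D_e-D_e$ as a linear combination of the above $D_K$. The absolute coefficients sum to $o_p(1/L)$, uniformly in $e$. Since $S$ is a seminorm, the first claim follows.

The other claims follow from Lemmas B.2 and B.4 and the Chernoff bounds for $\chi^2_d/d$. In particular, when $d/L\to\infty$, we have $\chi^2_d/d=1+O\{(L/d)^{1/2}\}$ with high probability. ∎

### C.3 Proof of Proposition 3

Here $q\ge N/L\ge p^c$. The bounds on random quantities below hold simultaneously with probability tending to one. Write $\Gamma(b)=\sum_ab_a\Gamma_a$ and $G_{ia}=\langle\Gamma_i,\Gamma_a\rangle$.

*Step 1: a deterministic approximation.* Let $\Pi_i$ be the Frobenius projection of $\Gamma_i$ onto the compact convex set
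$$\mathcal K=\{\Gamma(b):\|b\|_\infty\le1/m,\ \|b\|_1\le M\}.$$
For every $A\in\mathcal K$, the projection inequality gives
$$\langle\Gamma_i-\Pi_i,A\rangle\le\langle\Gamma_i-\Pi_i,\Pi_i\rangle\le\|\Gamma_i\|_F^2/4.\tag{12}$$
It follows that fewer than $Mm$ indices $j$ satisfy
$$|\langle\Gamma_i-\Pi_i,\Gamma_j\rangle|>\|\Gamma_i\|_F^2/M.\tag{13}$$
Otherwise, putting coefficients $\pm1/m$ with matching signs on $Mm$ of them would contradict (12).

Taking $A=0$ in (12) gives $\langle\Gamma_i-\Pi_i,\Pi_i\rangle\ge0$, and hence $\|\Pi_i\|_F\le C$. Expanding $\|\Gamma_i+\Gamma_j-2\Pi_i\|_F^2\ge0$ then gives, for every $j$,
$$\|\Gamma_i+\Gamma_j\|_F^2\ge4\langle\Pi_i,\Gamma_j\rangle.\tag{14}$$

Let $\mathcal E$ consist of the pairs for which (13) holds, or $\bar\rho_e>L^{-2}$, or $\|\Gamma_{ij}\|_F>L^{-2}$. The matrix $(\Gamma_{i1},\dots,\Gamma_{ip})$ has $q$ rows and norm at most $Cq^{-1/2}$, so $\sum_j\|\Gamma_{ij}\|_F^2\le C$. Since also $\sum_j\rho_{t,ij}^2\le C$,
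$$|\mathcal E|\le p(Mm+CL^4)\le CpL^{56}.$$
By (3),
$$\Theta_e=\tau-2\langle\Pi_i,\Gamma_j\rangle+O(L^{-2}),\qquad e\notin\mathcal E.\tag{15}$$

*Step 2: the noise in $\hat G$.* Define $Y^{(t)}$ as $\hat Y^{(t)}$ with the true $u_i$. By (5) and (C3), each regression error $\delta$ obtained without subject 2 satisfies
$$q^{-1}\|X_1^\top\delta\|_2^2\le C\|\delta\|_2^2+C(L/q)^{1/2}\|\delta\|_1^2\le CN^{-1/2}.$$
Also $\|X_1^\top u_i\|_2\le C\sqrt q$. The normalizing factors are controlled by the proof of Lemma B.1, applied to $n-1$ subjects. Therefore
$$\|\check u_i-u_i\|_2+q^{-1/2}\|X_1^\top(\check u_i-u_i)\|_2\le CN^{-1/4}.$$

Condition on all subjects except the second. Then $\hat Y^{(t)}_{ia}-Y^{(t)}_{ia}$ and $Y^{(t)}_{ia}$ are centered Gaussian, with standard deviations $O(N^{-1/4})$ and $O(1)$. Thus $G^\circ_{ia}=Y_{ia}^{(1)}Y_{ia}^{(2)}$ satisfies
$$\|G^\circ\|_{\max}\le CL,\qquad\|\hat G-G^\circ\|_{\max}\le CLN^{-1/4}.$$

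The conditional mean $\mathbb E(G^\circ_{ia}\mid x_1)=q^{-1/2}\varepsilon_{1,i}^{(1)\top}\Gamma_a\varepsilon_{1,i}^{(2)}$ is within $C(L/q)^{1/2}$ of $G_{ia}$, by (5). With $\Xi=G^\circ-\mathbb E(G^\circ\mid x_1)$, we obtain
$$\|\hat G-G-\Xi\|_{\max}\le p^{-c},\qquad\|\Xi\|_{\max}\le CL.\tag{16}$$

Let $\mathcal A$ be the event that all $q^{-1}\varepsilon_{1,i}^{(t)\top}\varepsilon_{1,j}^{(t)}$ are within $C(L/q)^{1/2}$ of $\rho_{t,ij}$. It depends only on $x_1$, and $\mathbb P(\mathcal A)\to1$. Since $Mm(L/q)^{1/2}\to0$, on $\mathcal A$ any $Mm$ of the vectors $\varepsilon^{(t)}_{1,i}$ from one scan form a matrix of norm at most $C\sqrt q$. For $b$ with at most $Mm$ nonzero entries, the matrix $H_b=\sum_ib_i\varepsilon_{1,i}^{(1)}\varepsilon_{1,i}^{(2)\top}$ therefore satisfies
$$\|H_b\|_F\le Cq\|b\|_2,\qquad\|H_b\|\le Cq\|b\|_\infty.$$

Now $b^\top G^\circ b'=q^{-1}\sum_ab_a'\varepsilon_{2,a}^{(1)\top}H_b\varepsilon_{2,a}^{(2)}$. Applying (5) conditionally on $x_1$ gives
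$$\mathbb P\big\{\mathcal A,\ |b^\top\Xi b'|>C(\|b\|_2\|b'\|_2\sqrt v+\|b\|_\infty\|b'\|_\infty v)\big\}\le2e^{-v}.\tag{17}$$
On $\mathcal B$ we have $\|b\|_2^2\le M/m\le CL^{-52}$, and $\log|\mathcal B|\le CL^{57}$. Take $v$ to be a large multiple of $L^{57}$. A union bound and (16) give
$$\max_{b,b'\in\mathcal B}|b^\top(\hat G-G)b'|\le CL^{-23}.\tag{18}$$

The same argument applies with both factors taken from scan $t$, when every entry of the mean matrix equals $\|\Sigma_{T_t}\|_F^2/q$. Average the analogue of (18) over all $b,b'$ that equal $1/m$ on exactly $m$ coordinates and vanish elsewhere. This gives $|\hat\tau-\tau|\le CL^{-23}$.

*Step 3: smoothing.* We claim that
$$\max_{i\le p,\ b\in\mathcal B}\big|\{\hat G\sigma(b)\}_i-\langle\Gamma_i,\Gamma(b)\rangle\big|\le CL^{-3}.\tag{19}$$

The normalizing constant of $\pi_b$ is at least one, from the term $b'=b$. So $\pi_b$ gives mass at most $1/|\mathcal B|\le1/p$ to those $b'$ with
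$$(b-b')^\top\hat G(b-b')>2L^{-63}\log|\mathcal B|.$$
By (18), the bound $\|\Gamma(b-b')\|_F\le CM$ and Jensen's inequality, it follows that $\|\Gamma(\sigma(b))-\Gamma(b)\|_F\le CL^{-3}$. In view of (16), it remains to bound $\{\Xi\sigma(b)\}_i$.

We use Maurey's sampling argument. Each $\Gamma(b)$ lies in the convex hull of $\{0,\pm M\Gamma_a:a\le p\}$, so it is within $CM/\sqrt k$ of an average of $k$ such points. Taking $k$ of order $L^{44}$ gives a nonrandom set $\mathcal N\subset\mathcal B$ with $\log|\mathcal N|\le CL^{45}$, such that each $b\in\mathcal B$ has some $b_0\in\mathcal N$ with $\|\Gamma(b-b_0)\|_F\le L^{-20}$.

Define the nonrandom probability weights
$$\pi^*_{b_0}(b')\propto\exp\{-L^{63}\|\Gamma(b_0-b')\|_F^2\}.$$
By (18), the exponents in $\pi_b$ and $\pi^*_{b_0}$ differ by at most $CL^{63}(L^{-23}+ML^{-20})\le CL^{45}$. Therefore $\pi_b\le e^{CL^{45}}\pi^*_{b_0}$.

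Let $\mathcal B_i=\{b'\in\mathcal B:|(\Xi b')_i|>C_1L^{-3}\}$ for a large constant $C_1$. Inequality (17) with $b=\iota_i$ and $v=L^{46}$ gives $\mathbb P(\mathcal A,\,b'\in\mathcal B_i)\le2e^{-L^{46}}$. By Markov's inequality and a union bound,
$$\pi^*_{b_0}(\mathcal B_i)\le e^{-L^{46}/2}\quad\text{for all }i\le p,\ b_0\in\mathcal N.$$
Thus $\pi_b(\mathcal B_i)\le e^{-L^{46}/3}$ for all $i$ and $b$. By (16),
$$|\{\Xi\sigma(b)\}_i|\le C_1L^{-3}+CMLe^{-L^{46}/3},$$
which proves (19).

*Step 4: recovering the projection.* Write $\Pi_i=\Gamma(b)$ with $b$ as in the definition of $\mathcal K$. Independently round each $b_a$ to $\operatorname{sign}(b_a)/m$ with probability $m|b_a|$, and to zero otherwise. This moves $\Gamma(b)$ by at most $C\sqrt{M/m}$ in expectation.

The resulting support size has mean and variance at most $Mm$, so its expected excess over $Mm$ is at most $\sqrt{Mm}$. Deleting the excess moves $\Gamma(b)$ by another $C\sqrt{M/m}$ in expectation. Hence some $b'\in\mathcal B$ has $\|\Gamma(b')-\Pi_i\|_F\le CL^{-26}$.

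By (18) and (19), the objective defining $\hat b_i$ is uniformly within $CL^{-3}$ of $\|\Gamma_i\|_F^2-\|\Gamma_i-\Gamma(b)\|_F^2$. Using (12) and comparing $\hat b_i$ with $b'$, we get
$$\|\Gamma(\hat b_i)-\Pi_i\|_F^2\le\|\Gamma_i-\Gamma(\hat b_i)\|_F^2-\|\Gamma_i-\Pi_i\|_F^2\le CL^{-3}.$$
A second use of (19) gives
$$\max_{i,j}\big|\{\hat G\sigma(\hat b_i)\}_j-\langle\Pi_i,\Gamma_j\rangle\big|\le CL^{-3/2}.\tag{20}$$

*Step 5: conclusion.* For $e\notin\mathcal E$, the indicator in $\hat\Theta_e^{\rm II}$ equals one by Lemma B.1. Then (15) and (20) prove the first assertion.

For every $e$, (20) gives $\hat\Theta_e^{\rm II}\le C$. If the indicator equals one, then $\bar\rho_e\le2/L$, and (4), (14) and (20) yield
$$\Theta_e\le(1+\kappa)\tau-4\langle\Pi_i,\Gamma_j\rangle+o(1)=2\hat\Theta_e^{\rm II}-(1-\kappa)\tau+o(1).$$
If the indicator equals zero, the same final bound follows from $\Theta_e\le(1+\kappa)\tau$. Since $\tau\ge2$ and $\hat\Theta_e^{\rm II}\le C$, the second assertion holds with $\lambda=2-(1-\kappa)/C$ for $C$ large. ∎

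### C.4 Proof of Theorem 1

In Case I put $\mathcal E=\emptyset$. Lemma B.1 and Proposition 2 or 3 give
$$W_e=W_e^\circ+o_p(L^{-1/2}),\qquad W_e^\circ=O_p(\sqrt L),$$
uniformly over $\mathcal H_0\setminus\mathcal E$. By (10), $P_e/P_e^\circ\to1$ in probability, uniformly over this set.

Next consider the null pairs in $\mathcal E$ in Case II. With probability tending to one, they all satisfy $|W_e|\le\sqrt\lambda|W_e^\circ|+1$. Fix $\lambda'\in(\lambda,2)$. Normal tail bounds give $\Psi(h)\le C\Psi(\sqrt\lambda h+1)^{1/\lambda'}$ for all $h\geq0$. So $P_e\le y$ implies $P_e^\circ\le Cy^{1/\lambda'}$.

Put $y_0=\alpha/(k_p\ell)$. For $y\in[y_0,1]$, (8) gives
$$\frac{\mathbb E\,\#\{e\in\mathcal E:P_e^\circ\le Cy^{1/\lambda'}\}}{\ell y}\le\frac{CpL^{56}y^{1/\lambda'}}{\ell y}\le p^{1-2/\lambda'+o(1)}.$$
The exponent is negative. Markov's inequality on a dyadic grid of $O(L)$ points shows that $\#\{e\in\mathcal E\cap\mathcal H_0:P_e\le y\}=o_p(\ell y)$, uniformly in $y\in[y_0,1]$.

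Let $V(y)=\#\{e\in\mathcal H_0:P_e\le y\}$. Apply Lemma B.5 to $\mathcal H_0\setminus\mathcal E$ with $y_p=\alpha k_p/(2\ell)$, and use $|\mathcal E|=o(\ell)$. Together with the preceding bounds, this gives
$$\sup_{\alpha k_p/\ell\le y\le\alpha}\frac{|V(y)-\ell_0y|}{\ell y}\xrightarrow{p}0.$$
Since $\ell y_0\to0$, the same bounds and (8) give $\mathbb P\{V(y_0)>0\}\to0$.

If $\hat k<k_p$, there is thus no false rejection, outside an event of vanishing probability. If $\hat k\ge k_p$, there are exactly $\hat k$ rejections, and
$$\mathrm{FDP}=\frac{\alpha V(\hat y)}{\ell\hat y}=\frac{\alpha\ell_0}{\ell}+o_p(1).$$
This proves the bound on the FDP. Since the FDP is bounded, the bound on the FDR follows.

For the last assertion we use
$$\Psi(h)\le(1+h^2/d)^{-d/2}\ \text{ in Case I},\qquad \Psi(h)\le e^{-h^2/2}\ \text{ in Case II}.\tag{21}$$
The first inequality holds because $(1+t_d^2/d)^{-1}$ has the $\mathrm{Beta}(d/2,1/2)$ law, which stochastically dominates $\mathrm{Beta}(d/2,1)$.

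We have $|z(\rho)-z(\rho')|\ge|\rho-\rho'|$, and the estimated variances are bounded. By Lemma B.1, the pairs in (C4) therefore all satisfy $|W_e|\ge ca_p\sqrt L$ with probability tending to one. By (21), and $d\ge cL$ in Case I, their $p$-values are below $p^{-3}$. Hence $\mathbb P(\hat k\ge k_p)\to1$, and both limits follow. ∎

### C.5 Proof of Theorem 2

Let $\Lambda=\log(\ell/s)$, which is of order $L$. In both situations, $\hat\Theta_e/\Theta_e\to1$ in probability uniformly over all but $o(s)$ pairs of $\mathcal S$. By Chebyshev's and Markov's inequalities, only $o_p(s)$ pairs of $\mathcal S$ have $|U_e|>L^{1/4}$.

Fix $a'\in(1,a)$. By Lemma B.1, all but $o_p(s)$ pairs of $\mathcal S$ satisfy $|W_e|\ge a'\sqrt{2\Lambda}$. By (21), and $d/L\to\infty$ in situation (i), these pairs have
$$P_e\le\exp\{-(a'^2-o(1))\Lambda\}\le p^{-c}s/\ell.$$

If $s\ge2k_p$, this implies $\hat k\ge s/2\ge k_p$ and $\hat y\ge\alpha s/(2\ell)$, with probability tending to one. If $s<2k_p$, then $\hat y\ge\alpha/(k_p\ell)>p^{-c}s/\ell$ for large $p$. In either case these pairs are rejected. ∎

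### C.6 Proof of Theorem 3

For the first assertion take $\theta=0$. For the second take
$$\theta^2=\min\{1/16,\,1/(12c_4)\},\qquad a=1+\theta^2/8.$$
Put $\Lambda=\log(\ell/s)$, so that $\Lambda\ge L$.

*The prior.* Choose a uniformly random ordered list $e_1,\dots,e_s$ of disjoint pairs. Attach to them independent Haar orthogonal $q\times q$ matrices $Q_e$. Regions outside these pairs have independent standard normal entries in both scans. Independently across pairs and subjects, generate the two rows of a chosen pair $e$ as
$$X_{k,e}^{(1)}=R_+^{1/2}H_k,\qquad X_{k,e}^{(2)}=R_-^{1/2}\big(\theta H_k+\sqrt{1-\theta^2}H_k'\big)Q_e.$$
Here $H_k,H_k'$ are independent standard Gaussian $2\times q$ matrices, and $R_\pm$ is the $2\times2$ correlation matrix with off-diagonal entry $\pm\rho$.

In (11), $\tau=2$, $J_{11}=J_{22}=\theta Q_e/\sqrt q$ and $J_{12}=J_{21}=0$. Hence $\Theta_e=2(1-\theta^2)$. Choose $\rho$ so that $2\sqrt N z(\rho)=a(2\Theta_e\Lambda)^{1/2}$. Then
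$$\rho\to0,\qquad N\rho^2\sim a^2(1-\theta^2)\Lambda.$$
The eigenvalues of $\Sigma$ lie between $(1-\theta)(1-\rho)$ and $(1+\theta)(1+\rho)$. All these models therefore belong to $\mathcal M(s,a)$ for large $p$.

*The likelihood ratio of one pair.* Let $\mathbb P_\theta$ be the law of all the data from one chosen pair, averaged over $Q_e$. Let $\mathbb P_0$ be the same law with $\theta=0$ and $\rho$ unchanged. Let $\mathbb P_*$ be the standard normal law.

The variable $\log(d\mathbb P_0/d\mathbb P_*)$ is a sum of one term for each scan. Under $\mathbb P_\theta$, each term has mean $-\frac N2\log(1-\rho^2)$ and variance $N\rho^2$. Hence, under $\mathbb P_\theta$,
$$\log(d\mathbb P_0/d\mathbb P_*)=\{a^2(1-\theta^2)+o_p(1)\}\Lambda.\tag{22}$$

To bound $d\mathbb P_\theta/d\mathbb P_0$, undo the factors $R_\pm^{1/2}$ and stack the subjects. This gives two $2n\times q$ matrices $x,y$, which are independent and standard normal under $\mathbb P_0$. For fixed $Q_e$, Mehler's formula gives the density ratio
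$$\sum_{k\ge0}\theta^k\sum_jh_{kj}(x)h_{kj}(yQ_e^\top),$$
where $(h_{kj})_j$ is an orthonormal basis of the Hermite polynomials of degree $k$.

Averaging over $Q_e$ projects the second factor onto the polynomials invariant under right multiplication by orthogonal matrices. Let $\nu_k$ be the dimension of the invariant subspace in degree $k$. The squared $L^2(\mathbb P_0)$ norm of the averaged density is then $\sum_k\theta^{2k}\nu_k$.

Taking leading terms identifies $\nu_k$ with the dimension of the invariant homogeneous polynomials of degree $k$. By the first fundamental theorem for the orthogonal group (Weyl, 1939), every invariant polynomial is a polynomial in the $n(2n+1)$ inner products of the rows. Each inner product has degree two, so
$$\int\Big(\frac{d\mathbb P_\theta}{d\mathbb P_0}\Big)^2d\mathbb P_0\le(1-\theta^4)^{-n(2n+1)}\le e^{6n^2\theta^4}\le e^{\theta^2\Lambda/2}.$$
By Markov's inequality, $\log(d\mathbb P_\theta/d\mathbb P_0)\le\theta^2\Lambda/2+\log\Lambda$ with $\mathbb P_\theta$-probability tending to one.

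In both assertions $a^2(1-\theta^2)+\theta^2/2<1$; in the second it is at most $1-\theta^2/6$. Combining this with (22), there is $c>0$ such that
$$\mathbb P_\theta\big\{d\mathbb P_\theta/d\mathbb P_*>(\ell/s)^{1-c}\big\}\to0.\tag{23}$$

*Reduction.* By exchangeability, the power averaged over the prior is $\mathbb P(e_1\in\mathcal R)$. Condition on $e_2,\dots,e_s$. Then $e_1$ is uniform over at least $\ell/5$ pairs for large $p$.

Compare the law of the data with the law in which only $e_2,\dots,e_s$ are planted. The latter does not depend on $e_1$, and the likelihood ratio is the one in (23). Therefore
$$\mathbb P(e_1\in\mathcal R,\ |\mathcal R|\le sL)\le o(1)+(\ell/s)^{1-c}\,\frac{5sL}{\ell}=o(1).$$
On the event $|\mathcal R|>sL$, we have $\mathrm{FDP}\ge1-1/L$. The prior average of the power is thus at most the prior average of the FDR plus $o(1)$, which proves the theorem. ∎

### C.7 Proof of Corollary 1

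The Lasso satisfies (C3) along every sequence of models in $\mathcal M$, by Appendix A. If $n^2/L\to\infty$, use Correction I. If $\beta>1$, use Correction II when $n\le L$ and Correction I otherwise. Theorems 1 and 2 hold along arbitrary sequences of models, so they give the required uniform limits.

If $\beta<1$ and $n^2/L$ does not tend to infinity, pass to a subsequence on which $n^2/L$ is bounded. Theorem 3 then provides $a>1$ such that every procedure with $\limsup\sup_{\mathcal M}\mathrm{FDR}\le\alpha$ has worst-case power at most $\alpha+o(1)$ over $\mathcal M(s,a)$. ∎
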